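# A Complexity Dichotomy for Kidney Exchange under Arbitrary Type-Based Rules on Cycles and Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kidney Exchange Programmes (KEPs) restrict the cycles and chains that they will carry out, and international programmes add country-specific limits. The complexity of maximising the number of transplants has been classified for particular lists of such limits. We classify it for all rules that depend only on the sequence of types along each exchange. Fix finitely many types of pairs, non-directed donors and transplants, and let a *policy* be any set of permitted sequences. If the policy satisfies an explicit condition, which we call being *memoryless*, then a maximum weight solution can be found by one weighted matching computation. For every other policy, it is NP-hard to distinguish pools in which all recipients can be served from pools in which a constant fraction cannot, even at bounded degree. This contains Manthey's dichotomy for the existence of restricted directed cycle covers. It also corrects the dichotomy of Colley, Manlove, Paulusma and Zhang: for $n\ge2$ countries, $2^n-2$ parameter sets classified there as NP-complete are polynomial-time solvable. We then prove a second dichotomy, for hierarchical objectives that maximise the number of transplants first and fixed scores of the type sequences afterwards, assuming that splitting off a cycle changes each score by a bounded amount.

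## 1 Introduction

A patient who needs a kidney may have a willing donor who is medically incompatible. A *Kidney Exchange Programme* (KEP) collects such recipient-donor pairs and arranges *cycles*, in which each donor gives to the recipient of the next pair. A *non-directed donor* has no paired recipient and can start a *chain* instead. In each round, the programme seeks disjoint cycles and chains with as many transplants as possible.

Not every medically possible exchange is acceptable. Hospital capacity limits the length of a cycle. In an international KEP (IKEP), a country may also limit how many consecutive transplants it performs, or how often a cycle crosses its border. A chain may be required to end in the country where it began [2]. One can equally imagine limits on the number of long-distance shipments in an exchange, or on the positions of highly sensitised recipients. Each combination of rules gives a different optimisation problem.

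### 1.1 Existing Results

Pairwise exchange is a matching problem [14], and exchange with unrestricted cycles is an assignment problem. Abraham et al. [1] proved NP-hardness for every finite cycle length limit of at least 3, and Biró et al. [4] proved APX-hardness. Building on work of Hell et al. [10] for undirected graphs, Manthey [12] considered any nonempty set $L$ of permitted cycle lengths. He proved that deciding whether a directed graph has a cycle cover with lengths in $L$ is NP-hard unless $L=\{2\}$ or $L=\{2,3,\dots\}$. Brewster et al. [5] studied packings of directed paths, which, unlike chains, may start at any vertex.

Biró et al. [2] introduced six kinds of limits for IKEPs. The work closest to ours is by Colley et al. [7], who stated a complexity dichotomy for four of these limits. They left chains, compatible pairs, weights, hierarchical objectives and the other two limits for future work.

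### 1.2 Our Focus

A classification by parameter values has to be redone whenever a parameter is added, and it does not explain why the tractable cases are tractable. We therefore do not fix a list of parameters. Each vertex and arc has one of finitely many *types*, which may record a country, a blood group or a method of transport. A *policy* is an arbitrary set of permitted type sequences, not necessarily finite or even decidable. The types do not determine compatibility, which remains part of the input. We ask:

- *For which policies can the number of transplants be maximised in polynomial time?*
- *Which further objectives can then be optimised without losing tractability?*

The model covers rules that apply to each exchange separately and depend only on its own vertices and arcs. It does not cover quotas on the solution as a whole, or rules about back-arcs.

### 1.3 Our New Results

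Section 3 answers the first question for every policy (Theorem 2). Informally, a policy is *memoryless* if, at each type that a longer exchange can pass through, the ways of continuing, closing or ending the exchange do not depend on how it arrived. Memoryless policies are solvable in polynomial time, even with weights. Every other policy is NP-hard to approximate within some constant factor, even for unweighted graphs of bounded degree. The theorem allows cycles, chains and compatible pairs. All the hard cases follow from a single reduction, because every policy that is not memoryless contains one of four finite obstructions.

As consequences, we classify all six limits of [2], correcting [7, Theorem 2] (Corollary 1), and all sets of permitted cycle and chain lengths (Corollary 2).

Section 4 considers hierarchical objectives, which are common in European KEPs [3]. The number of transplants is maximised first, followed by fixed scores that depend on the type sequence of each exchange. We assume that the scores are *tame*, meaning that splitting off a cycle changes them by a bounded amount. Every bounded score is tame. Unless P = NP, the problem is polynomial-time solvable exactly when the policy is memoryless and, apart from specified exchanges on at most two vertices, each score is a sum of arc weights (Theorem 3).

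Section 5 gives our conclusions.

## 2 Preliminaries

A *scheme* is a finite directed multigraph $H$, possibly with loops. Its vertices are called *types*. Some types without incoming arcs are designated *donor types*, and the others are *pair types*. The arcs of $H$ are the types of transplants.

An *$H$-graph* is a directed graph $G$ in which each vertex is assigned a type, and each arc $(u,v)$ is assigned an arc of $H$ from the type of $u$ to the type of $v$. We speak accordingly of *donor vertices* and *pair vertices*. Loops of $G$ represent compatible pairs.

Paths and cycles are directed and have distinct vertices, whereas walks may repeat vertices and arcs. The *length* is the number of arcs. A *chain* is a path of length at least 1 that starts at a donor vertex. An *exchange* is a chain or a cycle, where a loop counts as a cycle. Reading the types along a path or cycle gives a walk in $H$, called its *pattern*. We write $WW'$ for the concatenation of two walks and $A^k$ for $k$ repetitions of a closed walk $A$.

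A *policy* $\Lambda$ is any set of patterns of exchanges, where closed walks are taken up to rotation. These patterns, and all exchanges that have them, are *permitted*. A *$\Lambda$-packing* of $G$ is a set of vertex-disjoint permitted exchanges in $G$. Its *size* is its number of arcs, which equals the number of pair vertices it covers. It is *perfect* if it covers every pair vertex. For fixed $H$ and $\Lambda$, the problem **Max $\Lambda$-Packing** is to find a $\Lambda$-packing of maximum size in a given $H$-graph.

The following notions depend only on $\Lambda$.

- A walk of length at least 1 in $H$ is *visible* if it is the pattern of a path contained in some permitted exchange.
- An arc of $H$ is *active* if it is visible. A walk is *active* if all its arcs are.
- A type is a *relay type* if it is the middle vertex of a visible walk of length 2.
- A type is *final* if some permitted chain ends at a vertex of that type.

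Thus the relay types are those that occur at an inner vertex of a permitted chain, or on a permitted cycle of length at least 3. Relay types and final types are pair types.

**Definition 1.** A policy is *memoryless* if both of the following hold:

- **(M1)** every active closed walk of length at least 2 that visits a relay type is permitted;
- **(M2)** every active walk from a donor type to a final type, all of whose inner vertices are relay types, is permitted.

If (M1) holds and $A$ is a closed walk as in (M1), then $A^2$ is permitted and has length at least 4. Hence

$$\text{every type on such a closed walk is a relay type.}\tag{1}$$

**Example 1.** Divide the countries of an IKEP into two groups. Within the first group, all cycles and chains are permitted. Countries in the second group perform only 2-cycles among themselves, but their recipients may also receive the last kidney of a chain from the first group. This policy is memoryless, and its relay types are the pair types of the first group.

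Now suppose instead that there are two countries, and that the only rule is that a chain must end in the country where it began. A single arc from a non-directed donor of country 1 to a pair of country 2 is active and ends in a final type, but it is not a permitted chain. So (M2) fails. ◇

Our reductions are from 3-Dimensional Matching. An instance consists of disjoint sets $X,Y,Z$ of size $N$ and a set of triples $T\subseteq X\times Y\times Z$. A *matching* is a set of pairwise disjoint triples, and it is *perfect* if it has $N$ triples. We write $d(z)$ for the number of triples containing $z$. We may assume that every element lies in a triple, since otherwise there is no perfect matching.

**Theorem 1 (Petrank [13]).** *There are constants $d_0\ge 3$ and $\eta>0$ such that, among instances in which every element lies in at most $d_0$ triples, it is NP-hard to distinguish those with a perfect matching from those in which every matching has at most $(1-\eta)N$ triples.*

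## 3 The Computational Complexity of Finding Maximum Packings

### 3.1 The Polynomial Cases

The algorithm combines the two classical constructions, for pairwise exchange and for unrestricted cycles, in one graph.

**Lemma 1.** *If $\Lambda$ is memoryless, then a maximum weight $\Lambda$-packing of an $H$-graph with rational arc weights can be found in polynomial time.*

*Proof.* Call a vertex of $G$ a *relay vertex* if it has a relay type. We build an undirected multigraph $G'$. A relay vertex $v$ gives two nodes $v^-$ and $v^+$. Any other vertex gives one node $v=v^-=v^+$. The edges are:

- an *arc edge* $u^+v^-$ for each non-loop arc $(u,v)$ of active type such that $u$ is a donor vertex or a relay vertex;
- an edge $uv$ for each permitted 2-cycle on two non-relay vertices $u,v$;
- an edge for each permitted loop at a vertex $v$, which joins $v^-$ to $v^+$ if $v$ is a relay vertex, and joins $v$ to a new node otherwise;
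- an *idle edge* $v^-v^+$ for each relay vertex $v$.

Idle edges have weight 0. Every other edge has the total weight of the arcs it represents. For each relay vertex $v$, the node $v^-$ is *required*, and so is $v^+$ unless the type of $v$ is final. We show that $\Lambda$-packings correspond to matchings of the same weight that cover all required nodes.

Consider a $\Lambda$-packing. Its loops and its 2-cycles on non-relay vertices have their own edges. In each remaining exchange, every arc leaves a donor vertex or a relay vertex; for 2-cycles this follows from (1). We take the corresponding arc edges, and the idle edges of the uncovered relay vertices. This gives a matching. A node of a relay vertex $v$ is left uncovered only if it is $v^+$ and a chain ends at $v$, in which case it is not required.

Conversely, consider a matching that covers all required nodes. Its arc edges define disjoint paths and cycles of $G$, which are also disjoint from the selected loops and 2-cycles. Each cycle defined by arc edges consists of relay vertices, so it is permitted by (M1).

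Now take a maximal path defined by arc edges. If $v$ is a relay vertex and $v^+$ is covered by an arc edge, then so is the required node $v^-$. The path therefore starts at a donor vertex, and its inner vertices are relay vertices. By (M2), it suffices to show that its last vertex $v$ has a final type.

If $v$ is a relay vertex, this holds because $v^+$ is uncovered. Otherwise, take a permitted exchange containing a non-loop arc $(u',v')$ of the same type as the last arc of the path. As $v'$ does not have a relay type, it has no successor other than possibly $u'$. If its successor were $u'$, then $u'$ would be a pair vertex and hence have a relay type, contradicting (1). So $v'$ ends a chain, as required.

The idle edges cover all required nodes, so a feasible matching exists. To find one of maximum weight, add a sufficiently large bonus to each edge for each required node it covers, and apply Edmonds' algorithm [9]. ∎

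### 3.2 Four Obstructions

A *frame* $(K,E_1,E_2)$ consists of an $H$-graph $K$ and two permitted exchanges $E_1,E_2$ such that:

- $K$ is a single pair vertex or a cycle of length at least 2;
- $V(E_1)\cap V(E_2)=V(K)$;
- for $j=1,2$, the exchange $E_j$ contains a Hamiltonian path $K_j$ of $K$, and has a vertex outside $K$;
- on $E_1$, the path $K_1$ has a successor, which differs from its predecessor.

We denote the predecessor and successor of $K_j$ on $E_j$ by $p_j$ and $s_j$. They lie outside $K$. The predecessors exist because $K$ consists of pair vertices. The vertex $s_2$ may equal $p_2$, or may not exist.

A frame is a *switch* if it is of one of the following kinds.

- **(a)** $K$ is a vertex $v$, and $E_2$ contains a path ending in $v$ whose pattern, followed by the type of $(v,s_1)$, is not visible.
- **(b)** $K$ is a vertex $v$, the vertex $s_2$ exists, and the pattern of the path $p_1,v,s_2$ is not visible.
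- **(c)** $K$ is a vertex $v$, the vertex $s_2$ does not exist, and $E_1$ contains a path ending in $v$ whose pattern is not a suffix of any permitted chain pattern.
- **(d)** $K$ is a cycle that is not permitted, and $K_1$ and $K_2$ start at different vertices.

**Lemma 2.** *A policy with no switch is memoryless.*

*Proof.* Suppose there is no switch, and let $a$ be a relay type. We prove three claims. In each, we form a frame by taking two disjoint permitted exchanges and identifying a vertex $v$ of type $a$ in one with such a vertex in the other.

*Claim 1. Every active arc $e$ leaving $a$ is the second arc of a visible walk of length 2.*

Choose $E_1$ so that $v$ is the middle vertex of a path of length 2. Choose $E_2$ with a non-loop arc of type $e$ leaving $v$. The claim holds because this frame is not of kind (b).

*Claim 2. If a visible walk $W$ ends in $a$, and $e$ is an active arc leaving $a$, then $We$ is visible.*

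By Claim 1, we can choose $E_1$ so that $v$ is the middle vertex of a path of length 2 whose second arc has type $e$. Choose $E_2$ with a path of pattern $W$ ending in $v$. The claim holds because this frame is not of kind (a).

*Claim 3. If $a$ is final, then every visible walk $W$ ending in $a$ is a suffix of a permitted chain pattern.*

As $a$ is a relay type, some active arc $e$ leaves it. By Claim 2, we can choose $E_1$ with a path of pattern $We$ in which $W$ ends at $v$. Choose $E_2$ to be a chain ending in $v$. The claim holds because this frame is not of kind (c).

We now verify (M2). Let $W$ be a walk as in (M2). By repeated use of Claim 2, it is visible. Since $W$ starts at a donor type, any exchange containing a path of pattern $W$ is a chain that begins with this path. If $W$ ends in a relay type, then Claim 3 shows that $W$ is permitted. Otherwise, a permitted chain that begins with $W$ cannot continue beyond it, so again $W$ is permitted.

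To verify (M1), let $A$ be an active closed walk of length $\ell\geq2$ that visits a relay type. Let $e$ be an arc of $A$ that enters a relay type. By Claim 2, some permitted exchange contains a path $u,v,w$ in which $(u,v)$ has type $e$. The type of $u$ lies on a closed walk, so $u$ is a pair vertex and has a predecessor in the exchange. This predecessor is neither $u$ nor $v$. Hence $e$ also leaves a relay type. Going backwards around $A$, we find that all its types are relay types. By Claim 2, $A^3$ is visible.

Take a permitted exchange containing a path $w_0,\dots,w_{3\ell}$ of pattern $A^3$, and let $K$ be a cycle $\langle v_0,\dots,v_{\ell-1}\rangle$ of pattern $A$. Let $E_1,E_2$ be two copies of this exchange. In $E_1$, identify the path $w_\ell,\dots,w_{2\ell-1}$ with $v_0,\dots,v_{\ell-1}$. In $E_2$, identify the path $w_{\ell+1},\dots,w_{2\ell}$ with $v_1,\dots,v_{\ell-1},v_0$. The result is a frame. As it is not of kind (d), $A$ is permitted. ∎

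### 3.3 The Hardness Reduction

Reductions from 3-Dimensional Matching are also used in [1, 7]. Excluding unwanted solutions by a forbidden cycle, as in kind (d), is an idea from the clamps of [10, 12]. The use of $d(z)-1$ fillers is a standard device; see, for example, [11].

Let $(K,E_1,E_2)$ be a frame. We divide $E_1-V(K)$ into two nonempty paths: the *front*, which ends in $p_1$, and the *back*, which starts in $s_1$. If $E_1$ is a chain, these are the parts before and after $K_1$. If $E_1$ is a cycle, the back is the single vertex $s_1$ and the front is the rest.

Given an instance $(X,Y,Z,T)$, the *frame graph* $G$ has the following disjoint parts:

- a copy $K_t$ of $K$, called a *core*, for each $t\in T$;
- a copy of the front for each $x\in X$;
- a copy of the back for each $y\in Y$;
- $d(z)-1$ copies of $E_2-V(K)$, called *fillers*, for each $z\in Z$.

For each $t=(x,y,z)\in T$, we add the arcs that join the front of $x$, the core $K_t$ and the back of $y$ into a copy of $E_1$. For each filler of $z$, we also add the arcs that join it and $K_t$ into a copy of $E_2$. An arc that is added more than once is kept once. All vertices and arcs inherit their types.

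If $T$ has a perfect matching, then $G$ has a $\Lambda$-packing covering all its vertices. Indeed, we use the copy of $E_1$ for each triple in the matching, and we combine the cores of the other $d(z)-1$ triples at each $z$ with the fillers of $z$. We call this a *standard packing*.

**Lemma 3.** *Suppose that the frame is a switch and that every element lies in at most $d_0$ triples. If some $\Lambda$-packing $\mathcal C$ of $G$ leaves exactly $D$ pair vertices uncovered, then $T$ has a matching with at least $N-(d_0+1)D$ triples.*

*Proof.* For $j=1,2$, call a triple $t$ *$j$-entered* if $\mathcal C$ uses an arc from a copy of $p_j$ to $K_t$. Call it *$j$-left* if $\mathcal C$ uses an arc from $K_t$ to a copy of $s_j$. Let $S$ be the set of 1-entered triples. They have distinct $X$-elements, so $|S|\le N$. Similarly, the 1-left triples have distinct $Y$-elements.

Call $z\in Z$ *intact* if $\mathcal C$ covers all pair vertices in the fillers of $z$ and in the cores of the triples containing $z$. Let $D_Z$ be the number of elements of $Z$ that are not intact, and let $D_Y$ be the number of uncovered copies of $s_1$. Then $D_Y+D_Z\le D$.

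Every triple at an intact $z$ is 1-entered or 2-entered. This is clear if $K$ is a vertex. For kind (d), it holds because otherwise the forbidden cycle $K_t$ would belong to $\mathcal C$. At most $d(z)-1$ triples at $z$ are 2-entered. Hence

$$\text{every intact } z \text{ lies in a triple of } S.\tag{2}$$

We also need a tracing property. Suppose that $K$ is a vertex $v$ and that $t$ is $j$-entered. Then, for every path of $E_j$ ending in $v$, the exchange of $\mathcal C$ through $K_t$ contains a copy of that path ending in $K_t$. To see this, follow the exchange backwards. Every covered pair vertex has an incoming arc in $\mathcal C$, and each arc of $G$ entering a copy of $u\in V(E_j)\setminus\{v\}$ is a copy of the arc of $E_j$ entering $u$. The vertices obtained are distinct because they are copies of distinct vertices.

Let $S'$ be the set of triples of $S$ that are 1-left. We claim that

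$$|S'|\ge N-d_0D.\tag{3}$$

For kind (c), the tracing property shows that no chain of $\mathcal C$ ends at the core of a triple of $S$. As $s_2$ does not exist, such a triple is 1-left. So $S'=S$, and (3) follows from (2).

For the other kinds, note that $N-D_Y$ triples are 1-left, and at most $d_0D_Z$ of them contain an element of $Z$ that is not intact. It therefore suffices to show that a 1-left triple $t$ at an intact $z$ belongs to $S$.

*Kind (a).* If $t$ were 2-entered, then by the tracing property an exchange of $\mathcal C$ would contain a path with the invisible pattern from (a). So $t$ is 1-entered.

*Kind (b).* The copies of $s_2$ in the fillers of $z$ are covered, so $d(z)-1$ triples at $z$ are 2-left. These are exactly the triples at $z$ other than $t$. None of them is 1-entered, since the pattern of $p_1,v,s_2$ is not visible. By (2), $t\in S$.

*Kind (d).* In $K_t$, the last vertex of $K_1$ sends its arc to a back. So the first vertex of $K_1$ receives its arc from outside $K_t$. As $K_2$ starts elsewhere, this arc comes from a front.

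This proves (3). By (2), the at most $N$ triples of $S$ cover at least $N-D$ elements of $Z$. We can thus make their $Z$-elements distinct by deleting at most $D$ triples. The remaining triples of $S'$ form a matching of the required size. ∎

### 3.4 The Dichotomy and Its Consequences

**Theorem 2.** *Let $\Lambda$ be any policy over a finite scheme $H$.*

1. *If $\Lambda$ is memoryless, then Max $\Lambda$-Packing is polynomial-time solvable, even with rational arc weights in the input.*
2. *Otherwise, there is an $\varepsilon>0$ such that it is NP-hard to distinguish $H$-graphs with a perfect $\Lambda$-packing from those in which every $\Lambda$-packing misses at least an $\varepsilon$-fraction of the pair vertices. This holds for loopless graphs whose degrees are bounded by an absolute constant.*

*Proof.* Part 1 is Lemma 1. For part 2, Lemma 2 gives a switch. It is a fixed finite object, so the frame graph of an instance from Theorem 1 can be built in polynomial time. This graph is loopless, has $O(N)$ vertices, and has in-degrees and out-degrees at most $d_0$. A perfect matching gives a standard packing, which is perfect. If every matching has at most $(1-\eta)N$ triples, then by Lemma 3 every packing misses at least $\eta N/(d_0+1)$ pair vertices. ∎

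A memoryless policy is determined by its active arcs, relay types, final types and permitted cycles of length at most 2. Hence, unless P = NP, each scheme has only finitely many tractable policies. For all other policies, even finding a packing that is Pareto efficient for the recipients is NP-hard, since a perfect packing dominates every packing that is not perfect.

We now specialise to the parameter sets $\Gamma=(n,\mathtt{icl},\mathtt{ncl},\mathtt{iss},\mathtt{isn})$ of [7]. There are $n$ countries, and no loops or chains. A cycle within country $i$ is permitted if its length is at most $\mathtt{ncl}_i$. An international cycle is permitted if its length is at most $\mathtt{icl}$ and, for each $i$, it has at most $\mathtt{isn}_i$ maximal segments in country $i$, each with at most $\mathtt{iss}_i$ vertices. Limits may be infinite. As in [7], we assume that $\mathtt{icl},\mathtt{ncl}_i\ne1$ and $\mathtt{iss}_i,\mathtt{isn}_i\geq1$.

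**Corollary 1.** *Finding a maximum $\Gamma$-cycle packing is polynomial-time solvable in the following cases, and NP-hard in all others:*

1. *$n=1$ or $\mathtt{icl}=0$, and $\mathtt{ncl}_i\in\{0,2,\infty\}$ for all $i$;*
2. *no cycle of length at least 3 is permitted;*
3. *$\mathtt{icl}=\infty$, and for each $i$ we have $\mathtt{isn}_i=\infty$ and $(\mathtt{ncl}_i,\mathtt{iss}_i)\in\{(0,1),(\infty,\infty)\}$.*

*The same holds with the two further limits of [2], on the number of countries (at least 2) and on the number of pairs of each country (at least 1) in an international cycle, provided that in case 3 these limits are required to exclude no cycle.*

*Proof.* Let $H$ have one type per country and one arc $(i,j)$ for all $i,j$, including $i=j$. There are no donor types, so only (M1) matters. In the hard instances we may add an isolated vertex to each country to make all pools nonempty.

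If $n=1$ or $\mathtt{icl}=0$, then $i$ is a relay type exactly when $\mathtt{ncl}_i\ge3$, and (M1) says that then $\mathtt{ncl}_i=\infty$. This is case 1.

Otherwise, all international 2-cycles are permitted, so every arc $(i,j)$ with $i\ne j$ is active. If there is no relay type, then (M1) holds and we are in case 2. If there is one, then by (1), condition (M1) is equivalent to all active closed walks of length at least 2 being permitted. This forces $\mathtt{icl}=\mathtt{isn}_i=\infty$, and it forces the two further limits to exclude no cycle. If the arc $(i,i)$ is active, it also forces $\mathtt{ncl}_i=\mathtt{iss}_i=\infty$. If that arc is not active, then $\mathtt{ncl}_i=0$ and $\mathtt{iss}_i=1$. Conversely, these values satisfy (M1). ∎

**Remark 1.** Cases 1 and 2 together are cases (1)–(5) of [7, Theorem 2]. For $n\geq 2$, case 3 contains $2^n$ parameter sets. That theorem lists only the two in which all countries make the same choice, and classifies the others as NP-complete. They are in fact easy: delete the national arcs of each country with $\mathtt{iss}_i=1$ and solve the unrestricted problem. The case analysis in [7] varies one kind of parameter at a time, whereas these cases arise by changing $\mathtt{ncl}_i$ and $\mathtt{iss}_i$ together. ◇

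**Corollary 2.** *Suppose that an exchange is permitted exactly when it is a cycle with length in $L_{\rm cyc}\subseteq\{2,3,\dots\}$ or a chain with length in $L_{\rm ch}\subseteq\{1,2,\dots\}$. Maximising the number of transplants is polynomial-time solvable in the following cases, and NP-hard in all others:*

1. *$L_{\rm cyc}\subseteq\{2\}$ and $L_{\rm ch}\subseteq\{1\}$;*
2. *$L_{\rm cyc}=\{2,3,\dots\}$, and $L_{\rm ch}$ is empty or equal to $\{1,2,\dots\}$.*

*Proof.* Use one donor type and one pair type. Case 1 says that there is no relay type. Otherwise, the loop of $H$ at the pair type is active, and (M1) and (M2) amount to case 2. ∎

With $L_{\rm ch}=\emptyset$, the perfect-packing form of this result is Manthey's dichotomy for the existence of directed $L$-cycle covers [12].

**Example 2.** Let chains have at most two arcs. The frame graph of a switch of kind (a) is then particularly simple. It has a donor vertex for each $x$, and a pair vertex for each $y$ and each triple $t=(x,y,z)$, with arcs $x\to t\to y$. Each of the $d(z)-1$ fillers of $z$ is a donor vertex with an arc to a pair vertex, which has arcs to all triples at $z$. The vertex $y$ can only be covered by a chain $x\to t\to y$, and at least one triple at each $z$ must receive from $X$. So a perfect packing exists exactly when $T$ has a perfect matching.

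This graph is acyclic, and the argument also applies if chains must have exactly two arcs. Chang et al. [6, Theorem 4] state a polynomial-time algorithm for packing 2-cycles and two-arc chains from non-directed donors. Read in the present model, that statement cannot hold unless P = NP. ◇

## 4 Hierarchical Objectives

By Theorem 2, we may now assume that $\Lambda$ is memoryless. A *score* is a function $f:\Lambda\to\mathbb Q$. The score of a packing is the sum of the scores of the patterns of its exchanges. For fixed scores $f_1,\dots,f_r$, the problem **Hierarchical $\Lambda$-Packing** is to find a $\Lambda$-packing that lexicographically maximises $(\text{size},f_1,\dots,f_r)$.

Let $a$ be a relay type. An *$a$-circuit* is a permitted closed walk of length at least 2 that starts at $a$. Let $A,B$ be $a$-circuits. Let $PQ$ and $P'Q'$ be permitted chain patterns such that $P$ and $P'$ end in $a$, where $Q$ and $Q'$ may be empty. We consider three identities:

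$$
\begin{aligned}
f(AB)&=f(A)+f(B), &&\text{(S1)}\\
f(PAQ)&=f(PQ)+f(A), &&\text{(S2)}\\
f(PQ)+f(P'Q')&=f(PQ')+f(P'Q). &&\text{(S3)}
\end{aligned}
$$

All the patterns here are permitted, by (M1), (M2) and (1). We say that $f$ *satisfies* an identity if it holds for all such choices.

A score is *tame* if there is a constant $c$ such that the two sides of (S1), and the two sides of (S2), always differ by at most $c$. This is the analogue for walks of being a quasimorphism. Every bounded score is tame. Examples are the number of exchanges with any given property of their patterns, and the expected number of transplants in the model of [8], when each transplant succeeds independently with a fixed probability less than 1.

A score is *additive* if there are rational weights on the arcs of $H$ such that $f(W)$ is the total weight of $W$, for every permitted pattern $W$ that visits a relay type and is not a closed walk of length 1.

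### 4.1 Recognising Additive Scores

**Lemma 4.** *A tame score $f$ that satisfies (S1) and (S3) is additive.*

*Proof.* We first derive (S2). By (S3),
$$f(PA^jQ)+f(PAQ)=f(PA^{j+1}Q)+f(PQ)$$
for all $j\geq0$. Thus $f(PA^kQ)-f(PQ)=k\,(f(PAQ)-f(PQ))$. By tameness, the left side is within $c$ of $f(A^k)=kf(A)$. Dividing by $k$ and letting $k$ grow gives (S2).

Next we choose reference walks $I_a$ and $O_a$ for each relay type $a$. If $a$ occurs on a permitted chain, let $I_aO_a$ be a permitted chain pattern in which $I_a$ ends in $a$. Any $a$-circuit can be inserted into this chain, so all its types also occur on permitted chains. It follows that an active arc incident with one of the remaining relay types lies on a permitted cycle consisting of remaining relay types. These types therefore form components of the graph of active arcs, each of which is strongly connected. In each such component we fix a root. We let $I_a$ and $O_a$ be active walks of positive length from the root to $a$ and from $a$ to the root.

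In these components an analogue of (S3) holds. Let $U,U'$ be active walks of positive length from the root to a type $b$, and let $V,V'$ be such walks from $b$ to the root. Applying (S1) at the root, and then at $b$ after a rotation, gives
$$f(UV)+f(U'V')=f(UVU'V')=f(UV')+f(U'V).\tag{4}$$

For a possibly empty active walk $W$ from $a$ to $b$ that uses only relay types, define
$$g(W)=f(I_aWO_b)-f(I_bO_b).$$
If $W'$ is another such walk, from $b$ to $b'$, then (S3) or (4) gives
$$f(I_aWO_b)+f(I_bW'O_{b'})=f(I_aWW'O_{b'})+f(I_bO_b).$$
This says that $g(WW')=g(W)+g(W')$. So $g(W)$ is the sum of $g$ over the arcs of $W$. For an $a$-circuit $A$, we have $g(A)=f(A)$ by (S1) or (S2).

A permitted chain pattern that visits a relay type has the form $eWQ$. Here $e$ is an arc from a donor type to a relay type $a$, the walk $W$ goes from $a$ to $b$ through relay types, and $Q$ is empty or is a single arc $e'$ into a non-relay type. Applying (S3) at $a$ and then at $b$ gives
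$$f(eWQ)=\big(f(eO_a)-f(I_aO_a)\big)+g(W)+f(I_bQ).$$
For such first and last arcs, put $g(e)=f(eO_a)-f(I_aO_a)$ and $g(e')=f(I_be')$. Put $\varphi(b)=f(I_b)$ if $b$ is a final relay type, and $\varphi(b)=0$ for every other type. The score of the chain is then the sum of $g$ over its arcs, plus the value of $\varphi$ at its last type.

Finally, give each of the arcs considered above, say $e$ from $a$ to $b$, the weight $g(e)+\varphi(b)-\varphi(a)$. Give all other arcs weight 0. The values of $\varphi$ telescope along cycles and chains, so these weights show that $f$ is additive. ∎

### 4.2 Hardness for Non-Additive Scores

We say that a score $f$ *encodes matchings* if, from any instance $(X,Y,Z,T)$, we can construct in polynomial time an $H$-graph $G$ such that:

- **(i)** every additive score is constant on the perfect $\Lambda$-packings of $G$;
- **(ii)** if $T$ has a perfect matching, then $G$ has a perfect $\Lambda$-packing, and a perfect matching can be read off in polynomial time from any packing that maximises $f$ among the perfect ones.

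**Lemma 5.** *A score $f$ that violates (S3) encodes matchings.*

*Proof.* By exchanging $Q$ and $Q'$, we may assume that
$$\delta=f(PQ)+f(P'Q')-f(PQ')-f(P'Q)>0.$$
Then $Q$ and $Q'$ are not both empty. By exchanging the two chains, we may assume that $Q$ is nonempty. Let $E_1,E_2$ be chains with patterns $PQ,P'Q'$ that share only the vertex at which $P$ and $P'$ end. They form a frame. Let $G$ be its frame graph, which is acyclic.

There are $|T|$ cores and $|T|$ donor vertices, and a chain contains at most one core. A perfect packing therefore consists of $|T|$ chains, one through each core. Exactly $N$ of them begin with a front, and exactly $N$ end with a back. The other beginnings have pattern $P'$, and the other endings have pattern $Q'$. All perfect packings thus use each arc type equally often, which gives (i).

Suppose that $\rho$ chains contain a front but no back. Then $\rho$ chains contain a back but no front, and the score is
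$$Nf(PQ)+(|T|-N)f(P'Q')-\rho\delta.$$
A standard packing has $\rho=0$. Conversely, if $\rho=0$, then the $N$ triples whose cores follow a front cover $X$ and $Y$. They also cover $Z$, since each $z$ has only $d(z)-1$ fillers. This gives (ii). ∎

For cycles, a packing may contain long exchanges whose scores we know only approximately. We overcome this by amplifying the violation of (S1).

**Lemma 6.** *A tame score $f$ that violates (S1) encodes matchings.*

*Proof.* Suppose that (S1) fails at the relay type $a$. For an $a$-circuit $A$, the sequence $f(A^k)+c$ is subadditive and is at least $k(f(A)-c)$. By Fekete's lemma, the limit $\bar f(A)=\lim_k f(A^k)/k$ exists and is finite. For $a$-circuits $A,B$, define
$$
\begin{aligned}
\Delta^1_k&=2k\big(f(A)+f(B)\big)-2f\big((AB)^k\big),\\
\Delta^2_k&=2f\big((AB)^k\big)-f(A^k)-f(B^k)-k\big(f(A)+f(B)\big).
\end{aligned}
$$
Suppose that $\lim_k\Delta^1_k/k\le0$ and $\lim_k\Delta^2_k/k\le0$ for all $A,B$. Then
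$$f(A)+f(B)\le\bar f(AB)\le\tfrac12\big(\bar f(A)+\bar f(B)+f(A)+f(B)\big).$$
Taking $A=B$ and using $\bar f(AA)=2\bar f(A)$ gives $\bar f=f$ on all $a$-circuits. The same inequalities then give (S1) at $a$, a contradiction. Hence we can fix $A$, $B$, $i\in\{1,2\}$ and $\delta>0$ such that $\Delta^i_k\ge\delta k$ for all large $k$. We choose $k=O(|T|)$ with $\Delta^i_k>6c|T|$, and put $m=2k$.

*The construction.* A *ladder* consists of vertices $u_0,\dots,u_m$ of type $a$ and disjoint paths $R_1,\dots,R_m$. The path $R_j$ is obtained by deleting the starting vertex from a cycle of pattern $A$ if $j$ is odd, and of pattern $B$ if $j$ is even. For $j=1,\dots,m$ we add:

- arcs from $u_{j-1}$ and $u_j$ to the first vertex of $R_j$;
- if $i=1$, arcs from the last vertex of $R_j$ to $u_{j-1}$ and $u_j$;
- if $i=2$, arcs from the last vertex of $R_{j-1}$ to $u_{j-1}$ and $u_j$, where $R_0=R_m$.

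An arc into or out of $R_j$ has the type of the corresponding deleted arc. Passing through $R_j$ from a $u$-vertex to a $u$-vertex thus has pattern $A$ or $B$.

Take the frame in which $E_1$ and $E_2$ are cycles of patterns $AA$ and $A$ that share only their starting vertex. In its frame graph, replace each core by a ladder. Attach the arcs that come from $E_1$ at $u_0$, and those that come from $E_2$ at $u_m$. Call the result $G$. It has no donor vertices, and the pattern of each of its cycles is a product of copies of $A$ and $B$. So all its cycles are permitted.

*Perfect packings.* Let $\mathcal C$ be a perfect packing of $G$. Cutting its cycles at all $u$-vertices gives one piece through each $R_j$ of each ladder, $N$ pieces of pattern $AA$ through a back and a front, and $|T|-N$ pieces of pattern $A$ through a filler. These patterns do not depend on $\mathcal C$, which proves (i).

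In a ladder, exactly $m$ of the $m+1$ vertices $u_j$ send their arc to one of the paths $R_1,\dots,R_m$. The remaining one, the *exit*, must be $u_0$ or $u_m$. If it is $u_0$, then $u_j$ sends its arc to $R_j$ for all $j\geq 1$. If it is $u_m$, then $u_{j-1}$ does so. In the same way, exactly one $u$-vertex, the *entrance*, receives its arc from outside the ladder. It is $u_0$ or $u_m$, and it determines all arcs of $\mathcal C$ leaving the paths $R_j$. Following these arcs gives the patterns below inside the ladder.

| Entrance, exit | $i=1$ | $i=2$ |
|---|---|---|
| equal | $k$ cycles $A$ and $k$ cycles $B$ | one cycle $(AB)^k$ |
| $u_0,\ u_m$ | a path $(AB)^k$ | a path $A^k$ and a cycle $B^k$ |
| $u_m,\ u_0$ | a path $(BA)^k$ | a path $B$, $k$ cycles $A$ and $k-1$ cycles $B$ |

Each path in the table goes from the entrance to the exit, and its pattern is an $a$-circuit. Define the *value* of a row as the sum of $f$ over its patterns, including that of the path. Since $f((BA)^k)=f((AB)^k)$, the values of the last two rows sum to twice the value of the first row, minus $\Delta^i_k$.

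Exactly $N$ ladders have entrance $u_0$, one for each front. Exactly $N$ have exit $u_0$, one for each back. The last two rows therefore occur equally often, say $\rho$ times each.

*The score.* Contract the $2\rho\le|T|$ paths from the table to single vertices, one at a time. By tameness, each contraction lowers the score of the cycle containing the path by the score of the path's pattern, up to an error of at most $c$. Afterwards, the cycles not contained in a ladder have patterns $A^j$, with exponents summing to $|T|+N\le2|T|$. Tameness also gives $|f(A^j)-jf(A)|\le cj$. Hence there is a number $\Phi$, independent of $\mathcal C$, such that
$$\big|f(\mathcal C)-(\Phi-\rho\,\Delta^i_k)\big|\le3c|T|.$$
By the choice of $k$, every perfect packing with $\rho=0$ has a larger score than every perfect packing with $\rho\geq1$.

If $T$ has a perfect matching, then a standard packing gives a perfect packing of $G$ with $\rho=0$. We let $u_0$ or $u_m$ play the role of each core, and cover the rest of its ladder as in the first row. Conversely, if $\rho=0$, then the $N$ triples whose ladders have entrance and exit $u_0$ cover $X$, $Y$ and $Z$, as in Lemma 5. This proves (ii). ∎

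We can now state our second dichotomy.

**Theorem 3.** *Let $\Lambda$ be a memoryless policy over a finite scheme, and let $f_1,\dots,f_r$ be tame scores. If all the scores are additive, then Hierarchical $\Lambda$-Packing is polynomial-time solvable. Otherwise, it is NP-hard under Turing reductions.*

*Proof.* Suppose that all the scores are additive. In the graph $G'$ of Lemma 1, each non-idle edge represents either a non-loop arc incident with a relay vertex, or an entire exchange on at most two vertices. For each score, give an edge of the first sort the weight supplied by additivity, and an edge of the second sort the score of its exchange. The size and all the scores are then weight functions on $G'$, with values in a fixed finite set of rationals. We combine them lexicographically using large multipliers, and proceed as in Lemma 1.

Otherwise, let $f_j$ be the first score that is not additive. By Lemma 4, it violates (S1) or (S3). By Lemmas 5 and 6, it encodes matchings. Given $(X,Y,Z,T)$, construct the corresponding graph $G$ and find a lexicographically optimal packing. If $T$ has a perfect matching, then this packing is perfect. By (i), it maximises $f_j$ among the perfect packings, and by (ii) it yields a perfect matching. Checking whether we obtain a perfect matching therefore decides the instance. ∎

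## 5 Conclusion

We have classified the complexity of maximising the number of transplants for every policy on the type sequences of cycles and chains. Unless P = NP, the tractable policies are exactly the memoryless ones, and one matching construction solves them all. The same construction solves every tractable hierarchy in which tame scores follow the number of transplants.

Several questions remain. Theorem 2 excludes an approximation scheme for every hard policy, unless P = NP, but does not determine which hard policies admit a constant-factor approximation. We do not know whether Theorem 3 holds without tameness, or what replaces it when the number of transplants is not the first objective. Finally, it would be interesting to extend the classification to rules about back-arcs, and to quotas on the number of transplants that each country receives.
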